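# Without Bellman Completeness, Cross-Entropy Fitted Q-Iteration Can Need Doubly Exponentially Many Samples

Claude

*Autonomous unpublished manuscript*

**Abstract.** Under Bellman completeness, replacing the squared loss by the binary cross-entropy (bce) loss sharpens the guarantees of fitted Q-iteration (FQI). We ask whether this survives without completeness in optimal stopping with on-policy data and convex realizable classes. In this setting, the squared loss converges at rate $n^{-1/2}$. We prove that for fixed horizon $H$ and dimension, the worst-case regret with the bce loss is $n^{-1/2^H}$, up to logarithms. More generally, any fixed Bregman loss whose one-step regret scales as $\sqrt{(1-V^\star)^\alpha/n}$, with $\alpha\in[0,1]$, has an $H$-step rate exponent of at most $\frac12(1-\alpha/2)^{H-1}$. Each point of this trade-off is attained. Distributional FQI with the maximum likelihood loss can have constant regret for arbitrarily large $n$, even when the class of means is complete. In contrast, for nonnegative costs a smoothed Poisson loss keeps a first-order bound that is polynomial in $H$.

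## 1 Introduction

Value-based reinforcement learning (RL) solves a sequence of regressions, and the loss used in them affects the quality of the final policy. Wang, Kallus and Sun [14] organize this effect into a hierarchy, building on [1, 7]. The squared loss gives regret of order $n^{-1/2}$. The bce loss gives first-order bounds, which shrink with the optimal cost $V^\star$. In one-step problems its bound also shrinks with $1-V^\star$ [14, Remark 1]. The maximum likelihood (mle) loss gives bounds that shrink with the variance. Their multi-step results all assume a form of Bellman completeness, and they treat weakening that assumption as separate from choosing a loss.

In general offline RL, completeness cannot simply be dropped [8]. However, the squared loss does not need it for on-policy evaluation or optimal stopping, because Bellman backups and convex projections are nonexpansive in the same norm. This goes back to Tsitsiklis and Van Roy [11] and underlies recent results for fitted evaluation [13]. These problems are therefore a basic test for any extension of the hierarchy: *do the more adaptive losses still work where the squared loss needs no completeness?*

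We show that they do not, and that the hierarchy reverses (Table 1).

**Table 1.** Worst-case regret of FQI in on-policy stopping problems with convex realizable classes, for fixed horizon $H\ge2$ and fixed dimension.

| Loss | All problems | Problems with $V^\star=0$ | Result |
|---|---|---|---|
| squared | $\tilde O(n^{-1/2})$ | $\tilde O(n^{-1/2})$ | Thm. 5 |
| bce | $\tilde\Theta(n^{-1/2^H})$ | $\tilde\Theta(n^{-2/2^H})$ | Thms. 1, 4 |
| mle | $\Theta(1)$ | $\Theta(1)$ | Thm. 3 |
| smoothed Poisson | $\tilde O(n^{-1/2})$ | $\tilde O(1/n)$ | Thm. 5 |

We begin with a problem in which every bce regression takes the square root of the previous error. This differs from the error amplification known under distribution shift [15], which costs a constant factor per step. We then show that the effect is forced by the guarantee in [14, Remark 1]: every fixed Bregman loss with that guarantee suffers it, and weaker guarantees have an exactly determined, smaller price. Finally, we show that adapting to small $V^\star$ alone has no such price when costs are nonnegative. First-order bounds for the Poisson loss were previously proved under completeness by Bakhtiari et al. [2].

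Like the counterexamples in [7, 14], our lower bounds concern a specified algorithm, and the hard problem depends on $n$.

## 2 Setup for Optimal Stopping

At step $h\in[H]$, a policy observes a state $x_h$. It may stop and pay a known cost $g_h(x_h)\in[0,1]\cup\{\infty\}$, where $\infty$ means that stopping is forbidden. Otherwise it pays $c_h\ge0$ and moves to $x_{h+1}$, with $(c_h,x_{h+1})$ drawn from an unknown kernel given $x_h$. The initial state is random. As in [14], the total cost of every policy lies in $[0,1]$ almost surely.

With $Q^\star_{H+1}=0$ and $g_{H+1}=\infty$, the optimal continuation values are
$$Q^\star_h(x)=\mathbb E[Y_h\mid x_h=x],\qquad Y_h=c_h+\min(g_{h+1},Q^\star_{h+1})(x_{h+1})\in[0,1].$$
The optimal cost is $V^\star=\mathbb E\min(g_1,Q_1^\star)(x_1)$.

The data are $n$ i.i.d. trajectories of the policy that never stops. They cover the state distribution of every policy with coefficient one. We write $\mathbb E$ and $\mathbb E_n$ for the population and sample averages over these trajectories.

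**Assumption 1 (Convex realizability).** Each class $\mathcal F_h$ is a convex, sup-norm compact set of $[0,1]$-valued functions that contains $Q_h^\star$.

A *segment problem* is one with finitely many states in which each $\mathcal F_h$ is a line segment with endpoint $Q^\star_h$.

**Losses.** A *Bregman loss* has the form
$$\ell(p,y)=\int_{1/2}^p(t-y)\,w(t)\,dt,$$
where the weight $w$ is continuous and positive on $(0,1)$. Values at $p\in\{0,1\}$ are defined by limits. This is the standard form of a smooth loss that elicits the mean [10]. Up to scaling and terms free of $p$, the weights $1$, $1/(t(1-t))$ and $1/t$ give the squared, bce and Poisson losses.

**Algorithm.** FQI sets $\hat f_{H+1}=0$ and computes, for $h=H,\dots,1$,
$$\hat f_h\in\operatorname*{argmin}_{f\in\mathcal F_h}\mathbb E_n\,\ell(f(x_h),y_h),\qquad y_h=\min\{1,\;c_h+\min(g_{h+1},\hat f_{h+1})(x_{h+1})\}.$$
Samples at which all members of $\mathcal F_h$ agree are omitted, since their terms do not depend on $f$. The returned policy stops when $g_h\le\hat f_h$. Its expected cost minus $V^\star$ is denoted $\mathrm{Reg}$.

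Throughout, $\lesssim$ hides universal constants, and
$$\gamma_H(\alpha)=\tfrac12(1-\alpha/2)^{H-1}.$$

## 3 Lower Bounds for FQI

### 3.1 The Amplification Lemma

Let $w_{\min}$ and $w_{\max}$ be the extreme values of $w$ on $[\frac14,\frac12]$. We measure the weight that the loss places near $1$ by
$$\omega(\varepsilon)=\sup_{0<r\le\varepsilon}\int_{r/2}^{r}w(1-s)\,ds.$$

**Lemma 1 (Amplification).** Fix a Bregman loss, $H\ge1$ and $n\ge2^{H+10}$. Suppose that $\varepsilon_1,\dots,\varepsilon_H\in(0,\frac1{12}]$ satisfy
$$108\,w_{\max}\,\varepsilon_H^2<\frac{w_{\min}}n,\qquad 108\,w_{\max}\,\varepsilon_h^2<\varepsilon_{h+1}\,\omega(\varepsilon_{h+1})\quad(h<H).\tag{1}$$
Then there is a segment problem with $H+1$ states on which FQI has $\mathrm{Reg}\ge\varepsilon_1/3$ with probability at least $1/6$.

The intuition is as follows. An error $\varepsilon$ at value $\frac12$ costs only about $\varepsilon^2$ in loss. A backup that adds a cost of nearly $\frac12$ moves this error close to $1$, where it is worth about $\varepsilon\,\omega(\varepsilon)$. To fit it, the next regression accepts an error of about $\sqrt{\varepsilon\,\omega(\varepsilon)}$ at another state of value $\frac12$.

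*Proof.* We construct the problem, follow FQI on a bad event, and then bound the probability of that event.

By (1), for each $h<H$ we can choose $r_{h+1}\in(0,\varepsilon_{h+1}]$ with
$$108\,w_{\max}\,\varepsilon_h^2<\varepsilon_{h+1}W_{h+1},\qquad W_{h+1}:=\int_{r_{h+1}/2}^{r_{h+1}}w(1-s)\,ds.\tag{2}$$
The states are $1,\dots,H+1$, and the state never changes during an episode. State $H+1$ has probability $1/n$. The other states have probabilities $\mu_j\propto2^{-j}$, so that $\mu_1\ge\frac13$ and $\mu_j\ge2^{-j-1}$.

The nonzero costs are as follows.

- State $j\le H$ pays $\frac12$ at step $j$. If $j\ge2$, it also pays $\frac12-r_j/4$ at step $j-1$.
- State $H+1$ pays $\mathrm{Ber}(\frac12)$ at step $H$. A rare noisy state of this kind is the device used in [7, Theorem 2].

Stopping is allowed only in state $1$ at step $1$, where it costs $\frac12-\varepsilon_1$.

Let $\mathcal F_h=\{f_{h,t}:t\in[0,1]\}$, where
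$$f_{h,t}(h)=\tfrac12-3\varepsilon_ht,\qquad f_{h,t}(h+1)=\begin{cases}1-r_{h+1}(1+3t)/4,&h<H,\\ \frac12-t/4,&h=H,\end{cases}$$
and $f_{h,t}=Q_h^\star$ at all other states. Then $f_{h,0}=Q^\star_h$.

Let $n_j$ count the trajectories in state $j$. The bad event has two parts:

- $\mathfrak E_1$: $n_{H+1}=1$, and that trajectory has cost $0$.
- $\mathfrak E_2$: $|n_j-n\mu_j|\le n\mu_j/2$ for all $j\le H$.

Under $\mathfrak E_2$, we have $0<n_h\le6n_{h+1}$ for $h<H$.

We show by backward induction that, on the bad event, the fitted parameter satisfies $\hat t_h>\frac13$. Equivalently,
$$\hat f_h(h)<\tfrac12-\varepsilon_h.\tag{3}$$
Only states $h$ and $h+1$ enter the regression at step $h$. The target in state $h$ is $\frac12$. Hence the total loss of that state varies over $t\in[0,1]$ by at most
$$\tfrac92\,n_h\,w_{\max}\,\varepsilon_h^2.\tag{4}$$
It suffices to show that the total loss of state $h+1$ is decreasing in $t$ and falls by more than (4) between $t=\frac13$ and $t=1$. In that case $t=1$ strictly beats every $t\le\frac13$.

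For $h=H$, the single target in state $H+1$ is $0$. Its loss is decreasing in $t$ and falls by
$$\int_{1/4}^{5/12}p\,w(p)\,dp\ge w_{\min}/24.$$
This exceeds (4) by (1).

For $h<H$, write $r=r_{h+1}$. By (3) at step $h+1$, the target $y$ in state $h+1$ is below $1-r/4-\varepsilon_{h+1}$. Every prediction $p$ there is at least $1-r$, so $p-y\ge\varepsilon_{h+1}/4$. The loss is therefore decreasing in $t$. As $t$ goes from $\frac13$ to $1$, the prediction goes from $1-r/2$ to $1-r$. By (2), the total loss falls by at least
$$n_{h+1}\,\varepsilon_{h+1}W_{h+1}/4>27\,n_{h+1}w_{\max}\varepsilon_h^2\ge\tfrac92\,n_hw_{\max}\varepsilon_h^2.$$
This proves (3). At $h=1$, the learned policy continues in state $1$ although stopping is cheaper by $\varepsilon_1$. Its regret is $\mu_1\varepsilon_1\ge\varepsilon_1/3$.

**Probability of the bad event.** We have $\Pr(\mathfrak E_1)=\frac12(1-1/n)^{n-1}\ge\frac1{2e}$. By Chebyshev's inequality, $\mathfrak E_2$ fails with probability at most $\sum_{j\le H}4/(n\mu_j)\le2^{H+4}/n\le\frac1{64}$. Finally, $\frac1{2e}-\frac1{64}>\frac16$. ∎

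### 3.2 The BCE Loss Halves the Exponent at Every Step

**Theorem 1.** Let $H\ge1$ and $n\ge2^{H+10}$. For each statement below, there is a segment problem on which FQI with the bce loss satisfies it with probability at least $1/6$:

(a) $\mathrm{Reg}\ge n^{-1/2^H}/2700$;

(b) $V^\star=0$ and $\mathrm{Reg}\gtrsim n^{-2/2^H}$.

In particular, the worst-case regret stays above a universal constant for all $n$ between $2^{H+10}$ and $2^{2^H}$. On the same problems, the squared loss has regret $\tilde O(H^2/\sqrt n)$ by Theorem 5.

*Proof.* For the bce loss, $w_{\min}=4$, $w_{\max}=16/3$ and $\omega\ge\ln2$. Set $\varepsilon_h=n^{-2^{h-H-1}}/900$. Then $\varepsilon_H^2=1/(900^2n)$ and $\varepsilon_h^2=\varepsilon_{h+1}/900$. Since $108w_{\max}=576<900\ln2$, condition (1) holds. Lemma 1 gives (a).

For (b), change state $1$ so that its continuation cost is $0$, its stopping cost is $\varepsilon_1^2$, and $f_{1,t}(1)=3\varepsilon_1^2t$. Allow every other state to stop for free at step $1$. Then $V^\star=0$. The loss per sample in state $1$ varies by $-\ln(1-3\varepsilon_1^2)\le24\varepsilon_1^2$, so (4) still holds. Hence $\hat t_1>\frac13$ on the bad event. The policy then stops in state $1$ and has regret at least $\varepsilon_1^2/3$. ∎

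**Remark 1 (Sigmoid outputs).** Part (a) also holds if each segment is replaced by the curve with the same endpoints that is linear in the logit. The sigmoid is convex on the negative axis, so $\hat t_h>\frac13$ still implies (3). Between $t=\frac13$ and $t=1$, the logit in state $h+1\le H$ moves by at least $\frac23\ln4>\ln2$, and this quantity replaces $W_{h+1}$. Over the same range, the loss in state $H+1$ falls by $\ln\big(\frac34(1+3^{-1/3})\big)>\frac16=w_{\min}/24$.

### 3.3 Every Adaptive Bregman Loss Pays a Price

One may hope that another loss retains the one-step guarantee of bce while avoiding Theorem 1. We rule this out using only the guarantee itself.

**Definition 1.** Let $\alpha\in[0,1]$. A Bregman loss, not depending on $n$, is *$\alpha$-adaptive* if there is a constant $K\ge1$ with the following property. For all $n\ge3$ and all segment problems with $H=1$, with probability at least $0.9$,
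$$\mathrm{Reg}\le K(\ln n)^K\Big(\sqrt{(1-V^\star)^\alpha/n}+n^{-1/(2-\alpha)}\Big).\tag{5}$$

The case $\alpha=0$ is the usual worst-case rate. The bound $\tilde O(\sqrt{V^\star(1-V^\star)/n}+1/n)$ of [14, Remark 1] implies the case $\alpha=1$.

**Theorem 2.** For every $\alpha$-adaptive Bregman loss, there is a constant $k$ such that the following holds. For each $H$ and all sufficiently large $n$, there is a segment problem on which, with probability at least $1/6$,
$$\mathrm{Reg}\ge\tfrac13\,n^{-\gamma_H(\alpha)}(\ln n)^{-kH}.$$

*Proof.* We first show that, with $k=2K+3$ and for all sufficiently small $r$,
$$\omega(r)\ge r^{1-\alpha}/\ln^k(1/r).\tag{6}$$
Set $n=\lceil r^{\alpha-2}\ln^{2K+2}(1/r)\rceil$, and consider a one-step problem with two states and parameter $t\in[0,1]$.

- The first state has probability $1-1/n$, continuation cost $1-r/2$, stopping cost $1-2r/3$ and prediction $1-(1+t)r/2$.
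- The second state has probability $1/n$, cost $\mathrm{Ber}(\frac12)$, no option to stop and prediction $\frac12-t/4$.

Here $1-V^\star\le2r$. The right side of (5) is therefore $O(r/\ln(1/r))$, which is below $r/12$ for small $r$.

With probability at least $\frac1{2e}>0.1$, the second state is seen exactly once and has cost $0$. As in Lemma 1, its loss then decreases in $t$ and falls by at least $w_{\min}/24$ between $t=\frac13$ and $t=1$. The total loss of the first state varies by at most $nr\,\omega(r)/2$.

If $nr\,\omega(r)<w_{\min}/12$, then $\hat t>\frac13$ on this event. This gives $\mathrm{Reg}=(1-1/n)r/6\ge r/12$, contradicting (5). Thus $\omega(r)\ge w_{\min}/(12nr)$, which implies (6).

Now fix $H$ and a large sample size $n$. With $j=H-h+1$, set $\varepsilon_h=n^{-\gamma_j(\alpha)}(\ln n)^{-jk}$. Since $(2-\alpha)\gamma_{j-1}=2\gamma_j$ and $\ln(1/\varepsilon_{h+1})\le\ln n$, (6) gives
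$$\varepsilon_{h+1}\,\omega(\varepsilon_{h+1})\ge n^{-2\gamma_j}(\ln n)^{-2(j-1)k-k}=\varepsilon_h^2(\ln n)^k.$$
Also $n\varepsilon_H^2\to0$. Hence (1) holds for large $n$, and Lemma 1 applies. ∎

**Remark 2 (Rewards).** Theorem 2 and its proof are unchanged if $c_h$ and $g_h$ are rewards to be maximized. Both constructions have a single decision, and its stopping payoff lies strictly between the prediction and the truth. The decision is thus wrong under either convention. With rewards, $1-V^\star$ is the optimal shortfall, so $1$-adaptivity is the usual first-order bound. Consequently, no fixed first-order Bregman loss applied to rewards-to-go has an exponent better than $2^{-H}$.

### 3.4 The MLE Loss Has No Uniform Rate

Distributional FQI [14, Sec. 8] fits the law of the continuation cost by maximum likelihood over a class $\mathcal P_h$. If the fitted mean at the next state favors stopping, the target is $c_h+g_{h+1}(x_{h+1})$. Otherwise it is $c_h$ plus a draw from the fitted law.

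This backup is known to be discontinuous at ties [3]. We use the discontinuity to show that distributional completeness cannot be replaced by realizability together with ordinary completeness.

**Theorem 3.** For every $n\ge40$, there are a stopping problem with $H=2$ and convex classes $\mathcal P_1,\mathcal P_2$ of dimension at most two such that:

(a) the classes contain the true continuation laws, and their means are complete under the Bellman optimality operator;

(b) the optimal policy has cost $0$ almost surely;

(c) distributional FQI has $\mathrm{Reg}=1/10$ with probability at least $0.98$.

*Proof.* Let $\eta=1/(100n)$ and $g=\frac14+\eta/2$, and let $U$ be uniform on $\{0,\frac12\}$. The initial state is $a$ or $b$ with equal probability. Stopping costs $0$ at $a$ and $\frac15$ at $b$. Continuing from $b$ incurs no further cost. Continuing from $a$ leads for free to a state $s$. At $s$, stopping costs $g$, and continuing costs a draw from $(1-\eta)U+\eta\delta_1$. The mean of this draw exceeds $g$, so stopping at $s$ is optimal.

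Let $\mathcal P_2$ consist of the laws $(1-t\eta)U+t\eta\delta_1$ at $s$ for $t\in[0,1]$, with $\delta_0$ at the successor of $b$. Listing the laws at $(a,b)$, let
$$\mathcal P_1=\operatorname{conv}\{(\delta_g,\delta_0),\ (\delta_{1/4},\delta_0),\ (U,\mathrm{Ber}(\tfrac14))\}.$$
Both classes contain the truth. Every mean backup of a member of $\mathcal P_2$ lies in $[\frac14,g]\times\{0\}$, which the first two vertices cover. This proves (a), and (b) is immediate.

Let $n_a$ and $n_b$ be the state counts. With probability at least $1-n\eta-e^{-n/8}\ge0.98$, no cost equal to $1$ is observed and $n_b\le3n_a$. The fitted law at $s$ is then $U$, whose mean is below $g$. So all targets at $a$ lie in $\{0,\frac12\}$, while all targets at $b$ equal $0$.

If $\lambda$ is the weight on the third vertex, the likelihood is proportional to $\lambda^{n_a}(1-\lambda/4)^{n_b}$. This is strictly increasing on $[0,1]$. The fitted mean at $b$ is therefore $\frac14>\frac15$. The policy stops at $b$ and has regret $\frac1{10}$. ∎

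## 4 Matching Upper Bounds

Fix $\delta\in(0,1)$. Let $N$ bound the sup-norm covering number of each $\mathcal F_h$ at scale $\delta/(Hn^2)$, with centers in the class. Set $L=\ln(8HN/\delta)$. For classes of affine dimension $d\ge1$, we have $L\lesssim d\ln(3Hn/\delta)$.

We use two standard lemmas, proved in the Appendix.

**Lemma 2 (Concentration).** Let $b\ge1$. For each $h$, let $\{W_f:f\in\mathcal F_h\}$ be functions of a trajectory such that
$$|W_f|\le b,\qquad \mathbb EW_f^2\le b\,\mathbb EW_f,\qquad |W_f-W_{f'}|\le\Lambda_h\|f-f'\|_\infty,$$
where $\mathbb E\Lambda_h\le bn$. With probability at least $1-\delta/2$, for all $h$, $f$ and $\eta\in(0,1]$,
$$|\mathbb E_nW_f-\mathbb EW_f|\le\eta\,\mathbb EW_f+8bL/(\eta n).$$

Let $I_h$ indicate that the learned policy has not stopped before step $h$. Let $z_h\in\{g_h(x_h),Q_h^\star(x_h)\}$ be the value of the action it chooses, and let $\Delta_h=z_h-\min(g_h,Q_h^\star)(x_h)$.

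**Lemma 3 (Regret decomposition).** We have $\mathrm{Reg}=\sum_h\mathbb E[I_h\Delta_h]$ and $\mathbb E[I_hz_h]\le V^\star+\mathrm{Reg}$. Wherever $\Delta_h>0$, the value $g_h$ lies between $Q_h^\star$ and $\hat f_h$, and moreover $\Delta_h=|g_h-Q^\star_h|$ and $z_h=\max(g_h,Q_h^\star)$.

### 4.1 The Trade-off Is Tight

For $\alpha\in[0,1]$, let $\ell_\alpha$ be the Bregman loss with weight $1/v$, where
$$v(p)=p(1-p)^\alpha.$$
These losses belong to the Beta family of [4]. They run from the Poisson loss at $\alpha=0$ to the bce loss at $\alpha=1$.

**Theorem 4.** There is a universal constant $C\ge1$ such that, under Assumption 1, FQI with $\ell_\alpha$ satisfies the following with probability at least $1-\delta$:
$$\mathrm{Reg}\le2S\sqrt{V^\star}+4S^2,\qquad S=H\,C^{\min(H,2/\alpha)}(L/n)^{\gamma_H(\alpha)}.$$
If $H=1$, then also $\mathrm{Reg}\lesssim\sqrt{V^\star(1-V^\star)^\alpha L/n}+L/n$.

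The second bound shows that $\ell_\alpha$ is $\alpha$-adaptive. The first then shows that the exponent in Theorem 2 is optimal for every $\alpha$ and $H$. At $\alpha=1$, it matches both parts of Theorem 1.

*Proof.* We may assume $L\le n$. For $q,f\in[0,1]$, define
$$m=\frac{q+f}2,\qquad d=|m-q|,\qquad s=\frac{m-q}{v(m)},\qquad\rho(q,f)=\frac{d^2}{v(m)},$$
with $s=\rho=0$ when $f=q$. Since $d\le\min(m,1-m)$, we have $|s|\le2$ and $\rho\le1$. Since $v$ is concave and nonnegative, $q(1-q)\le v(q)\le2v(m)$. Therefore
$$s^2q(1-q)\le2\rho.\tag{7}$$

**Step 1: comparison with the midpoint.** This is a classical device for convex likelihood classes [12]. Fix $h$ and write $q=Q_h^\star(x_h)$, $f=\hat f_h(x_h)$, $Y=Y_h$ and $y=y_h$. The loss is convex in its prediction, because
$$\partial_p\ell_\alpha(p,y)=(1-y)(1-p)^{-\alpha}-y(1-p)^{1-\alpha}/p$$
is nondecreasing in $p$.

The minimal empirical loss is finite, since an average of finitely many members of $\mathcal F_h$ takes values in $(0,1)$ at all retained samples. The midpoint of $\hat f_h$ and $Q^\star_h$ belongs to $\mathcal F_h$. Hence
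$$0\ge\mathbb E_n[\ell_\alpha(f,y)-\ell_\alpha(m,y)]\ge\mathbb E_n[s(m-y)]=\mathbb E_n[\rho+s(q-Y)+s(Y-y)].\tag{8}$$

**Step 2: the error in the targets.** Let $u=|y-Y|$ and $\tau=u^2/(Y+u)\in[0,1]$, with $\tau=0$ if $u=0$. We claim that
$$|s|u\le\rho/2+s^2Y(1-q)/8+16\,\tau^{1-\alpha/2}.\tag{9}$$
There are three cases.

- If $m\le\frac14$, then $q\le\frac12$. From $u\le\sqrt{\tau Y}+\tau$ and AM-GM, $|s|u\le s^2Y/16+6\tau$.
- If $m>\frac14$ and $u\le d/2$, then $|s|u\le\rho/2$.
- If $m>\frac14$ and $u>d/2$, then $v(m)\ge d^\alpha/4$ gives $|s|\le4d^{1-\alpha}\le8u^{1-\alpha}$. Since $u^2\le2\tau$, we get $|s|u\le16\tau^{1-\alpha/2}$.

Each case implies (9).

For $h<H$, let $q',f',\rho'$ be the corresponding quantities at step $h+1$. Because $c_h\ge0$, the map $z\mapsto\sqrt{\min\{1,c_h+\min(g_{h+1},z^2)\}}$ is $1$-Lipschitz on $z\ge0$. This is a form of the Hellinger contraction in [1]. It gives
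$$\tau\le\frac{u^2}{\max(y,Y)}\le4(\sqrt y-\sqrt Y)^2\le4(\sqrt{f'}-\sqrt{q'})^2\le8\rho'.$$
For $h=H$ we have $\tau=0$, and we set $\rho'=0$.

Define $U_f=\rho/2+s(q-Y)-s^2Y(1-q)/8$. Combining (8), (9) and Jensen's inequality yields
$$\mathbb E_nU_{\hat f_h}\le128\,(\mathbb E_n\rho')^{1-\alpha/2}.\tag{10}$$

**Step 3: concentration.** For any fixed member of $\mathcal F_h$, the variable $U_f$ is bounded. By (7) and $\operatorname{Var}(Y\mid x_h)\le q(1-q)$,
$$\mathbb E[U_f\mid x_h]\ge\rho/4,\qquad\mathbb E[U_f^2\mid x_h]\lesssim\rho.$$
Next, $d\,|v'(m)|\le v(m)$. This gives $|\partial_m\rho|\le6$ and, for $q\in(0,1)$, $|\partial_ms|\le2/v(m)\le4/v(q)$. Thus $U_f$ is Lipschitz in $f$ with constant
$$\Lambda\lesssim1+\frac{|q-Y|+Y(1-q)}{v(q)},\qquad\mathbb E\Lambda\lesssim1.$$
When $q\in\{0,1\}$, we have $Y=q$ almost surely and $U_f=\rho/2$, so the fraction is omitted.

Apply Lemma 2 with $\eta=\frac12$ to both $U_f$ and $\rho$. Writing $R_h=\mathbb E\rho(Q_h^\star(x_h),\hat f_h(x_h))$, (10) gives
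$$R_H\le C_0L/n,\qquad R_h\le C_0(R_{h+1}+L/n)^{1-\alpha/2}$$
for a universal $C_0\ge1$. By induction on $j=H-h+1$,
$$R_h\le(2C_0)^{e_j}(L/n)^{2\gamma_j(\alpha)},\qquad e_j=\sum_{i=0}^{j-1}(1-\alpha/2)^i\le\min(H,2/\alpha).$$
Hence $\sum_h\sqrt{R_h}\le S$ for a suitable $C$.

**Step 4: regret.** If $g=q+\lambda(f-q)$ with $\lambda\in[0,1]$, concavity of $v$ gives $\rho(q,g)\le\lambda\rho(q,f)$. So by Lemma 3, wherever $\Delta_h>0$,
$$\Delta_h^2\le4\rho\;v\big(\min(g_h,q)+\Delta_h/2\big)\le4\rho z_h.\tag{11}$$
Cauchy–Schwarz gives $\mathrm{Reg}\le2S\sqrt{V^\star+\mathrm{Reg}}$, which implies the first claim. For $H=1$, the first inequality in (11), Cauchy–Schwarz and Jensen's inequality give
$$\mathrm{Reg}^2\le4R_1\,v(V^\star+\mathrm{Reg}/2)\le4R_1(V^\star+\mathrm{Reg}/2)(1-V^\star)^\alpha.$$
This implies the second claim. ∎

### 4.2 First-Order Bounds with the Poisson Loss

At $\alpha=0$, Theorem 4 has the right exponent, but its constant is exponential in $H$. We remove this for a smoothed Poisson loss. For $\kappa\in[1/n,1]$, consider the weight $1/v$, where now
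$$v(p)=\kappa+(1-\kappa)p.$$

**Theorem 5.** Let $B=\ln(e/\kappa)$. Under Assumption 1, FQI with this loss satisfies, with probability at least $1-\delta$,
$$\mathrm{Reg}\lesssim H^2\sqrt{(V^\star+\kappa)BL/n}+H^4BL/n.$$

The choice $\kappa=1$ is the squared loss and recovers its familiar stability. The choice $\kappa=1/n$ is the smoothed Poisson loss of Table 1. It gives a first-order bound with no completeness assumption.

*Proof.* For $a,b\ge0$, let
$$D(a,b)=\int_a^b\frac{t-a}{v(t)}\,dt=\int_0^1\frac{u(b-a)^2}{v(a+u(b-a))}\,du.$$
The second formula shows that $D$ is jointly convex. It also shows that $D$ does not increase when the same $c\ge0$ is added to both arguments. The first formula shows that $D$ does not increase when both arguments are truncated from above at the same level. In the notation of the previous proof, this gives $D(Y,y)\le D(q',f')$.

**Step 1: a four-point inequality.** The following argument is in the style of Csiszár and Tusnády [5]. The tangent plane of $D$ at $(y,f)$ gives
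$$D(Y,q)\ge D(y,f)+(y-Y)\int_y^f\frac{dt}{v(t)}+\frac{(q-f)(f-y)}{v(f)}.$$
The first two terms on the right sum to $D(Y,f)-D(Y,y)$. The last term has a nonnegative sample average, by optimality of $\hat f_h$ along the segment towards $Q_h^\star$. With $Z_f=D(Y,f)-D(Y,q)$, we obtain
$$\mathbb E_nZ_{\hat f_h}\le\mathbb E_nD(Y,y)\le\mathbb E_nD(q',f').\tag{12}$$

**Step 2: concentration.** Let $\sigma(t)=\int_t^qdu/v(u)$ and $\sigma=\sigma(f)$. Then $Z_f=D(q,f)+(Y-q)\sigma$. Since $v(t)\ge\max(t,\kappa)$ on $[0,1]$, each of $|\sigma|$, $|Z_f|$ and $D(q,f)$ is at most $B$. The bound $v(t)\ge t$ also shows that $qe^{-\sigma(t)}$ lies between $q$ and $t$. Therefore
$$D(q,f)\ge\int_q^f\frac{q(e^{-\sigma(t)}-1)}{v(t)}\,dt=q(e^{-\sigma}-1+\sigma)\ge\frac{q\sigma^2}{2+|\sigma|}.$$
It follows that
$$\mathbb E[Z_f\mid x_h]=D(q,f),\qquad \mathbb E[Z_f^2\mid x_h]\le D(q,f)^2+q\sigma^2\le4B\,D(q,f).$$
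Both $Z_f$ and $D(q,f)$ are $n$-Lipschitz in $f$.

Apply Lemma 2 to both families with $b=4B$ and $\eta=1/(2H+1)$. For $\mathcal E_h=\mathbb ED(Q^\star_h(x_h),\hat f_h(x_h))$, (12) becomes
$$\mathcal E_h\le(1+1/H)\,\mathcal E_{h+1}+O(HBL/n).$$
Since $\mathcal E_{H+1}=0$, we get $\mathcal E_h\lesssim H^2BL/n$ for all $h$.

**Step 3: regret.** By Lemma 3, wherever $\Delta_h>0$ we have $D(q,f)\ge D(q,g_h)\ge\Delta_h^2/(2v(z_h))$. Also $\mathbb E[I_hv(z_h)]\le\kappa+V^\star+\mathrm{Reg}$. By Cauchy–Schwarz,
$$\mathrm{Reg}\le\sqrt{2(\kappa+V^\star+\mathrm{Reg})}\,\sum_h\sqrt{\mathcal E_h}.$$
Solving for $\mathrm{Reg}$ proves the theorem. ∎

## 5 Discussion and Conclusion

The choice of loss and the need for completeness are linked. In on-policy stopping with convex realizable classes, FQI needs polynomially many samples with the squared loss and can need doubly exponentially many with the bce loss. With the mle loss, it has no uniform guarantee.

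For Bregman losses, the obstruction we found is adaptivity at the end of the range towards which backups move the values. Theorems 2 and 4 determine its price in the exponent exactly. Theorem 5 shows that adaptivity at the other end is compatible with polynomial sample complexity.

Our scalar lower bounds use intermediate costs, so they do not apply to problems with only a terminal cost. Theorem 2 also does not cover losses that depend on the state or on $n$. Whether such losses can improve the trade-off remains open.

## Appendix: Proofs of the Lemmas in Section 4

*Proof of Lemma 2.* For each cover center $f$, Bernstein's inequality [6] gives, with probability at least $1-2e^{-L}$,
$$|\mathbb E_nW_f-\mathbb EW_f|\le\sqrt{\frac{2bL\,\mathbb EW_f}n}+\frac{4bL}{3n}\le\eta\,\mathbb EW_f+\frac{2bL}{\eta n}.$$
By a union bound, this holds for all centers, of which there are at most $HN$, except with probability $\delta/4$.

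By Markov's inequality, $\mathbb E_n\Lambda_h\le4Hbn/\delta$ for all $h$, except with probability $\delta/4$. On that event, replacing any $f$ by its center changes $\mathbb E_nW_f$ by at most $4b/n$ and $\mathbb EW_f$ by at most $b/n$. The total additional error is at most $6b/n\le6bL/(\eta n)$. ∎

*Proof of Lemma 3.* The identity is the performance difference lemma [9], which here reduces to a telescoping sum. Let $V_h^\star=\min(g_h,Q_h^\star)$. Then $\mathbb E[I_hz_h]$ equals the policy's expected payment at step $h$ plus $\mathbb E[I_{h+1}V^\star_{h+1}(x_{h+1})]$. Subtracting $\mathbb E[I_hV_h^\star(x_h)]$ and summing over $h$ gives the identity.

Next, $z_h$ is at most the policy's expected remaining cost from $x_h$, and earlier costs are nonnegative. Hence $\mathbb E[I_hz_h]\le V^\star+\mathrm{Reg}$.

Finally, a wrong stop means $Q_h^\star<g_h\le\hat f_h$, and a wrong continuation means $\hat f_h<g_h<Q_h^\star$. The remaining claims follow in both cases. ∎
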